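# Instrumental Variables for Tail Index Regression with Unknown Selection into the Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tail index regression is fitted to observations selected on the outcome, so an instrument that is valid in the population is generally invalid in the estimation sample. We show that the coefficients can still be recovered, with no model for the selection probability, in a high-dimensional control function model with an unknown log-concave error. First, for a bounded instrument, we construct a regularized estimator that converges at a polynomial rate with exponent $\pi^{-1}\arctan(\sinh L)$. Here $L$ measures how far the instrument shifts the confounder at fixed covariates. Second, we prove that no estimator has a better exponent. Third, for an instrument with unbounded support, we recover the usual sparse rate and construct an asymptotically normal debiased estimator.

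## 1 Introduction

Tail index regression (Wang and Tsai, 2009) describes how the Pareto exponent of an outcome varies with covariates. Sasaki, Tao and Wang (2024, henceforth STW) develop its high-dimensional theory and apply it to viral posts and to health expenditures. The questions behind such applications are often causal. An insurer may want to know whether a treatment thins the tail of medical spending, when unobserved health affects both the treatment and the tail.

Appendix B of STW formulates this problem. With a confounder $C$, an instrument $Q$ and a threshold $w_n$, their model implies
$$
\mathbb P(Y>y\mid X,C,Q)=\pi_n(X,C)\,(y/w_n)^{-\exp(X^\intercal\theta_0+C)},\qquad y\ge w_n. \tag{1.1}
$$
The probability $\pi_n$ of entering the tail is unknown and depends on $C$. Conditioning on $Y>w_n$ therefore creates dependence between the instrument and the confounder. STW single this out as the central difficulty. Their two-stage least-squares theorem assumes that the instrument is valid within the tail sample. They verify this assumption for classical measurement error, where the error plays no part in selection. The case of an omitted confounder is left open.

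We solve this problem under a linear control function specification. The function $\pi_n$ is left unspecified, subject only to overlap and moment conditions on the tail sample. Let $n_0$ be the tail sample size, $p$ the number of covariates and $s_0$ the sparsity. Suppose that $Q$ ranges over $[-1,1]$ and that, at fixed $X$, a unit change in $Q$ shifts the conditional mean of $C$ by at least $L$. Our estimator has error
$$
\Big(\frac{s_0\log p}{n_0}\Big)^{\varsigma(L)},\qquad \varsigma(L):=\frac1\pi\arctan(\sinh L), \tag{1.2}
$$
up to logarithmic factors and a first-stage error (Theorem 1). The exponent cannot be improved, even in fixed dimension (Theorem 2). It equals about $0.28$, $0.41$ and $0.47$ at $L=1,2,3$, and it is below $1/2$ for every finite $L$. If the instrument has tails at least as heavy as a Gaussian, $\sqrt{n_0}$-inference is possible, including when $p\gg n_0$ (Theorem 3).

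Three steps lead to these results. First, selection does not change the law of the instrument given the covariates and the latent tail index, so we work with this reversed regression. Second, comparing pairs of observations removes the unknown error density. Third, the latent index is observed with Gumbel noise, which can be removed exactly from suitable analytic criteria. A bounded instrument calls for a criterion with compact support, and no nonzero analytic function has compact support. The exponent $\varsigma(L)$ is the exact cost of this conflict.

To our knowledge, no earlier estimator is known to be consistent in (1.1) with an omitted confounder and an unspecified $\pi_n$. Sasaki and Wang (2024) use instruments for extreme quantiles of potential outcome distributions, which are a different target from the conditional coefficient $\theta_0$. Leimenstoll and Schienle (2026) and Bodik and Thams (2026) use extremes to identify other causal parameters. Chen and Zhou (2026) develop high-dimensional regression for extremes without instruments. Martínez-Camblor et al. (2019) and Tedesco, Beyhum and Van Keilegom (2025) study instruments in hazard models, without unknown selection on the frailty.

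Several of our ingredients have precedents. Reversing the regression to remove selection is due to Tang, Little and Raghunathan (2003). Related exclusion restrictions are used by D'Haultfœuille (2010) under completeness and by Zhao and Ma (2022) with a parametric outcome model. In that literature the variable that drives selection is observed for the selected units, whereas here it is latent. Our pairwise symmetry argument adapts Honoré and Powell (1994), and our inverse density weights follow Lewbel (2007). Correcting measurement error through a complex argument is due to Stefanski (1989) for Gaussian noise. Our window function is an analogue, for a strip, of the Chebyshev window of Dolph (1946). Khan and Tamer (2010) relate rates to support conditions in other models, and Polyanskiy, Suresh and Wu (2017) obtain sharp exponents by complex analysis in population recovery.

**Notation.** We write $\|\cdot\|_q$ for the $\ell_q$ norm, applied entrywise to matrices, and $\|\cdot\|_0$ for the number of nonzero entries. The imaginary unit is $\mathrm i$. We put $\operatorname{gd}(a)=\arctan(\sinh a)=\arccos(1/\cosh a)$ and $\varrho_n=\sqrt{(\log p)/n_0}$. The symbols $\mathbb E_S$ and $\operatorname{Var}_S$ refer to independent observations drawn conditionally on $Y>w_n$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on the constants in the assumptions.

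## 2 Tail Index Regression with an Endogenous Covariate

### 2.1 The Model

We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(Y,X,Q)$, whose law may depend on $n$. Here $X=(D,G^\intercal)^\intercal\in\mathbb R^p$ with $p\ge2$, the scalar $D$ is endogenous, $G$ collects the controls, and $Q$ is scalar. Any intercept is absorbed in $C$. Write the population linear projection of $D$ as
$$
D=\beta_0+\beta_QQ+G^\intercal\beta_G+V,
$$
and let $A=X^\intercal\theta_0+C$ be the latent log tail index.

**Assumption 1 (Conditional Pareto Tail).** Equation (1.1) holds for some measurable $\pi_n$ with values in $[0,1]$.

**Assumption 2 (Control Function).** $C=\gamma_0V+\eta$, where $\eta$ is independent of $(X,Q)$, and $\tau_0:=-\gamma_0\beta_Q\ne0$.

Assumption 2 is the residual inclusion model (Terza, Basu and Rathouz, 2008) with an additional frailty $\eta$. It concerns the population, where it makes $C$ uncorrelated with $(Q,G)$. It restricts the population more than STW do, but it does not require validity in the tail. Neither set of assumptions implies the other.

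**Remark 1 (Two-stage least squares).** Assumptions 1 and 2 do not make two-stage least squares consistent. Suppose that there are no controls, that $(Q,D,C)$ is Gaussian, and that $\pi_n=w_n^{-\exp(A)}$, as for an exact Pareto outcome. Put $t=\operatorname{Var}_S(A)/\operatorname{Var}(A)$. Selection leaves the law of $(Q,D)$ given $A$ unchanged, so the tail estimand is
$$
\frac{\operatorname{Cov}_S(Q,A)}{\operatorname{Cov}_S(Q,D)}=\frac{t\,\theta_0}{1-(1-t)\theta_0\operatorname{Cov}(D,A)/\operatorname{Var}(A)} .
$$
This can have the opposite sign to $\theta_0$.

Let $v=(1,-\beta_G^\intercal)^\intercal/\beta_Q$ and $R=(A,X^\intercal)^\intercal$. Assumption 2 gives $A=X^\intercal(\theta_0-\tau_0v)+\tau_0Q+\eta-\gamma_0\beta_0$. Solving for $Q$ yields
$$
Q=U+\xi,\qquad U=\mu+b_0^\intercal R,\qquad b_{0A}=1/\tau_0,\qquad b_{0X}=v-\theta_0/\tau_0. \tag{2.1}
$$
Here $\mu$ is a centering constant, and $\xi=-(\eta-\gamma_0\beta_0)/\tau_0-\mu$ is independent of $(X,Q)$. Since $\theta_0=(v-b_{0X})/b_{0A}$, it suffices to estimate $b_0$.

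**Assumption 3 (Regularity).** For some $\mu$ and fixed constants $K\ge4$, $\kappa>0$ and $L>0$, the following hold.

(i) $\|X\|_\infty\le K$, $\|b_0\|_1\le K$, $\|b_0\|_0\le s_0$, $\|\theta_0\|_2\le K$ and $L\le|\tau_0|\le K$.

(ii) $\xi$ has a log-concave density $f\le K$. On $[-K-2,K+2]$, $f\ge\kappa$ and $\log f(x)+\kappa x^2/2$ is concave.

(iii) $\mathbb E_SU^6\le K$ and $\lambda_{\max}(\operatorname{Var}_SX)\le K$. With $\mathcal E_r=\{|U_1-U_2|\le r,\ |U_1|\le K,\ |U_2|\le K\}$,
$$
\mathbb E_S\big[\{a_U(U_1-U_2)+a_X^\intercal(X_1-X_2)\}^2\,1_{\mathcal E_r}\big]\ge\kappa r^3\|a\|_2^2
$$
for all $r\in(0,1]$ and all $a=(a_U,a_X)\in\mathbb R^{1+p}$.

**Assumption 4 (Instrument).** After an affine change of $Q$, the population density of $Q$ given $X$ satisfies $g(q\mid x)\ge g_0(q)/K$, where either

(a) $g_0(q)=1[|q|\le1]$, or

(b) $g_0(q)=e^{-q^2/2}$.

Assumptions 2 and 3 refer to this normalization of $Q$. The vector $b_0$ is sparse when $\theta_0$ and $\beta_G$ are. Assumption 3(iii) is an overlap condition that replaces the eigenvalue condition of STW. Its last inequality holds if the tail law of $(U,X)$ dominates a fixed multiple of a product law, under which $U$ is uniform on a fixed subinterval of $[-K,K]$ and $X$ has covariance bounded below. Like STW, we hold the constants fixed. Yang (2025) shows that such constants can deteriorate when $w_n\to\infty$ under a fixed law.

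Define the weight $W=g_0(Q)/g(Q\mid X)\in[0,K]$. Both $v$ and $W$ depend only on the law of $(X,Q)$, which is observed outside the tail as well. We estimate them on an independent auxiliary sample by $\hat v$ and $\hat W=\hat W(X,Q)\in[0,K]$, and set
$$
e_n=\|\hat v-v\|_2+\{\mathbb E_S(\hat W-W)^2\}^{1/2}.
$$
This first-stage error vanishes for a known design, and it is typically of order $n^{-1/2}$ for a parametric one. Theorems 1 and 3 are conditional on the auxiliary sample and on the indicators $1[Y_i>w_n]$. The $n_0$ tail observations are then i.i.d.

### 2.2 Regularized Estimation

For a tail observation, put $Z=-\log\log(Y/w_n)$. As STW observe, Assumption 1 gives
$$
Z=A+\varepsilon,
$$
where $\varepsilon$ is independent of $(Q,R)$ in the tail and has the Gumbel density $f_\varepsilon(x)=\exp(-x-e^{-x})$.

Let $\Phi(q_1,q_2,d)$ be a real kernel that extends to an entire function of $d$, and let $\Lambda(q_1,q_2,d)=\int_0^d\Phi(q_1,q_2,t)\,dt$. The loss for a pair of tail observations is
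$$
\ell_b(O_1,O_2)=\frac{\hat W_1\hat W_2}{2\pi}\int_{-\pi}^{\pi}\Lambda\big(Q_1,Q_2,\ b_A(Z_1-Z_2+\mathrm iy)+b_X^\intercal(X_1-X_2)\big)\,dy. \tag{2.2}
$$
It is real by conjugate symmetry. The average over $y$ removes the Gumbel noise exactly (Lemma S.1).

Divide the tail sample into two blocks of size $\lfloor n_0/2\rfloor$. Let $\hat M(b)$ be the average of $\ell_b$ over pairs with one member in each block. With $\mathcal B=\{b:\|b\|_1\le K,\ |b_A|\le1/L\}$, define
$$
\hat b\in\arg\min_{b\in\mathcal B}\{\hat M(b)+\lambda\|b\|_1\},\qquad \hat\theta=(\hat v-\hat b_X)/\hat b_A. \tag{2.3}
$$

Under Assumption 4(a) we choose the kernel as follows. For $N\ge2$, put $L_N=L(1-1/N)$ and
$$
H_a(z)=\arccos\frac{\cosh z}{\cosh a},\qquad \varphi(q)=e^{-q^2}\,\frac{\cosh\{NH_{L_N}(Lq)\}}{\cosh\{N\operatorname{gd}(L_N)\}} .
$$
Let $\mathcal F\varphi(\omega)=(2\pi)^{-1}\int\varphi(q)e^{-\mathrm i\omega q}dq$ and $\tilde\varphi(q)=\int_{-NL}^{NL}\mathcal F\varphi(\omega)e^{\mathrm i\omega q}d\omega$. Write $\bar q=(q_1+q_2)/2$, $\tilde q=(q_1-q_2)/2$ and $k(x)=N(1-N|x|)_+$. The kernel is
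$$
\Phi(q_1,q_2,d)=k(\bar q)\,\tilde\varphi(\tilde q)\,\tilde\varphi(d-\tilde q)\,\sin(d-2\tilde q). \tag{2.4}
$$

**Theorem 1.** *Suppose that Assumptions 1–3 and 4(a) hold and that $T:=n_0/(s_0\log p)\to\infty$. Use (2.4) with $N=(\log T)/\pi$ and $\lambda=N^7T^{-\varsigma(L)}/\sqrt{s_0}$, and suppose that $N^5e_n\to0$. Then, with probability $1-O(1/N)$,*
$$
\|\hat\theta-\theta_0\|_2\lesssim N^{11}\Big(\frac{s_0\log p}{n_0}\Big)^{\varsigma(L)}+N^5e_n .
$$

The bound is uniform over all $\pi_n$ and $f$ that satisfy the assumptions, and neither function is estimated. This matters because recovering the law of $A$ is an exponential mixture problem, for which minimax rates are logarithmic (Rebafka and Roueff, 2010). Apart from the first-stage condition, consistency requires only $s_0\log p=o(n_0)$.

**Remark 2 (Implementation).** The tuning uses the bounds $K$, $L$ and $s_0$. The criterion is smooth but not convex, and our results concern a global minimizer. We have not optimized the power of $N$.

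### 2.3 Optimality of the Exponent

Let $m_n\to\infty$ with $m_n/n\to0$. Let $\mathcal P_n$ be the class of laws that satisfy Assumptions 1–3 and 4(a) and have expected tail sample size $n\mathbb P(Y>w_n)\ge m_n$.

**Theorem 2.** *Fix $L>0$. Let $K$ be sufficiently large and $\kappa$ sufficiently small, depending only on $L$, and let $p\ge2$ and $s_0\ge2$. For every $a>\varsigma(L)$, the coefficient $\theta_{0D}$ of $D$ satisfies*
$$
\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P_n}P\big(|\check\theta-\theta_{0D}|\ge m_n^{-a}\big)\ge\frac12,
$$
*where the infimum is over all estimators based on the $n$ observations. This remains true if $\gamma_0$ and the law of $(X,Q)$ are known.*

Suppose that $s_0\log p=m_n^{o(1)}$ and $e_n=O(m_n^{-1/2})$. Theorem 1, applied to $\lfloor m_n/2\rfloor$ tail observations, and Theorem 2 then show that the minimax rate is
$$
m_n^{-\pi^{-1}\arctan(\sinh L)+o(1)} .
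$$
The exponent has a geometric meaning. Remove the real rays $|x|\ge L$ from the strip $|\operatorname{Im}z|<\pi/2$. Then $2\varsigma(L)$ is the harmonic measure of the two boundary lines, seen from the origin. The Gumbel noise determines the strip, and the instrument determines the gap between the rays.

**Remark 3 (The role of Assumption 2).** Endogeneity is what makes the instrument informative about selection. If $\gamma_0=0$, multiplying $\pi_n$ by $f_\eta(A-X^\intercal\theta_0)/f_\eta(A-X^\intercal\theta)$ makes $\theta$ observationally equivalent to $\theta_0$, provided that the product is at most one. This agrees with $\varsigma(0)=0$.

Independence of $\eta$ also cannot be weakened to mean independence. In the design of Section S.2, the tail observations with $D=1$ reveal the density of $\eta$ only on a bounded interval. If that group had its own density, one could shift it on the interval and restore its mass and mean elsewhere. This would change $\theta_{0D}$ without changing the law of the data.

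### 2.4 Debiased Estimation and Inference

Under Assumption 4(b), compact support is no longer needed, and we use
$$
\Phi(q_1,q_2,d)=(d-2\tilde q)\exp\{-\tilde q^2-2(d-\tilde q)^2\}. \tag{2.5}
$$

For inference on $\theta_{0j}$ we add a one-step correction, in the manner of Zhang and Zhang (2014) and van de Geer et al. (2014). Divide the tail sample into four blocks of size $n_1=\lfloor n_0/4\rfloor$. Form $\hat M_1$ from the first two and $\hat M_2$ from the last two, and compute (2.3) from $\hat M_1$.

Let $\mathbf e_A$ and $\mathbf e_j$ be the unit vectors for the coordinates $A$ and $X_j$ of $R$, and put $\hat c=(\mathbf e_j+\hat\theta_j\mathbf e_A)/\hat b_A$. Let $\hat u$ minimize $\|u\|_1$ subject to
$$
\|\nabla^2\hat M_1(\hat b)u-\hat c-z\|_\infty\le\lambda\quad\text{for some $z$ with }\|z\|_2\le n_0^{-1/4}. \tag{2.6}
$$
The debiased estimator is
$$
\tilde\theta_j=\hat\theta_j+\hat u^\intercal\nabla\hat M_2(\hat b).
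$$
For each $i$ in the third block, average $\hat u^\intercal\nabla\ell_{\hat b}(O_i,O_l)$ over $l$ in the fourth block. Let $\hat\sigma^2$ be the sample variance of these averages.

Finally, let $\Sigma$ be the Hessian at $b_0$ of $b\mapsto\mathbb E_S[W_1W_2\Lambda(Q_1,Q_2,b^\intercal(R_1-R_2))]$. The proof shows that its eigenvalues are bounded away from zero and infinity.

**Theorem 3.** *Suppose that Assumptions 1–3 and 4(b) hold. Use (2.5) and $\lambda=t_n\varrho_n$, where $t_n\to\infty$ arbitrarily slowly.*

*(i) If $\sqrt{s_0}\lambda+e_n\to0$, then with probability $1-O(1/t_n)$,*
$$
\|\hat\theta-\theta_0\|_2\lesssim t_n\sqrt{\frac{s_0\log p}{n_0}}+e_n .
$$

*(ii) If $t_n^2s_0\log p=o(\sqrt{n_0})$, $e_n=o(n_0^{-1/2})$ and $\|\Sigma^{-1}\mathbf e_A\|_1+\|\Sigma^{-1}\mathbf e_j\|_1=O(1)$, then*
$$
\sqrt{n_1/2}\;\hat\sigma^{-1}(\tilde\theta_j-\theta_{0j})\overset d\to\mathcal N(0,1).
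$$

The bound on $\Sigma^{-1}$ parallels the one in the instrumental variable theorem of STW, and it does not require sparsity. The condition on $e_n$ asks the first stage to be more precise than the tail sample. This is natural when the tail is a small fraction of the data.

### 2.5 Extensions

We note two direct extensions. First, the Pareto tail need not be exact. Theorems 1 and 3 persist if the tail law of $O$ is within Hellinger distance $o(n_0^{-1/2})$ of one that satisfies the assumptions, because the two sample laws then merge in total variation.

Second, $\log(Y/w_n)$ is a duration with hazard $\exp(X^\intercal\theta_0+C)$. The theorems therefore apply to mixed proportional hazard models with a known baseline, an endogenous regressor, and sample entry that depends on the frailty in an unknown way.

## 3 Summary

In a control function model, an instrument that is valid only in the population suffices to estimate a tail index regression under unknown selection. A bounded instrument gives the minimax exponent $\pi^{-1}\arctan(\sinh L)$. An instrument with at least Gaussian tails permits $\sqrt{n_0}$-inference in high dimensions.

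Two questions remain open. We do not know whether the dependence on $s_0\log p$ in (1.2) is sharp when that quantity grows polynomially. We also do not know how much the exponent improves if $\pi_n$ is assumed to be monotone or bounded below.

## Supplementary Appendix: Proofs

Sections S.1–S.3 prove the theorems, using the lemmas in Section S.4. Write $R_{12}=R_1-R_2$ and
$$
M(b)=\mathbb E_S[\hat W_1\hat W_2\Lambda(Q_1,Q_2,b^\intercal R_{12})].
$$
For a comparison kernel $\Phi^\circ$, define $M^\circ$ in the same way, with $(W,\Phi^\circ)$ in place of $(\hat W,\Phi)$.

For any $\delta\in\mathbb R^{1+p}$, put $a_U=\tau_0\delta_A$ and $a_X=\delta_X-a_Ub_{0X}$. By (2.1) and Assumption 3,
$$
\begin{gathered}
\delta^\intercal R_{12}=a_U(U_1-U_2)+a_X^\intercal(X_1-X_2),\\
\|a\|_2\asymp\|\delta\|_2,\qquad \|a\|_1\lesssim\|\delta\|_1,\qquad \mathbb E_S(\delta^\intercal R_{12})^2\lesssim\|\delta\|_2^2.
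\end{gathered} \tag{S.1}
$$

### S.1 Proof of Theorem 1

Write $\delta=\hat b-b_0$ and $\vartheta=e^{-N\operatorname{gd}(L)}=T^{-\varsigma(L)}$. Let $\psi(q)=\varphi(q)1[|q|\le1-1/N]$, and let $\Phi^\circ$ be (2.4) with $\psi$ in place of $\tilde\varphi$. Steps 1 to 3 bound the curvature, the bias and the sampling error. Step 4 combines them.

*Step 1 (curvature).* If $\Phi^\circ\ne0$, then $|\bar q|+|\tilde q|\le1$, so $g_0(q_1)g_0(q_2)=1$. Also $|d-2\tilde q|\le|d-\tilde q|+|\tilde q|<\pi$, so the sine has the sign of its argument. By Lemma S.3(i), Lemma S.2 applies with $r\asymp N^{-1/2}$. Hence
$$
M^\circ(\hat b)-M^\circ(b_0)\gtrsim N^{-4}\|\delta\|_2^2 .
$$

*Step 2 (bias).* Since $k\le N$, Lemma S.3(iii) gives, for real arguments,
$$
|\hat W_1\hat W_2\Phi-W_1W_2\Phi^\circ|\lesssim N\big(\vartheta+|\hat W_1-W_1|+|\hat W_2-W_2|\big).
$$
Integrate over $d$ between $b_0^\intercal R_{12}$ and $b^\intercal R_{12}$. The Cauchy–Schwarz inequality and (S.1) then give, for every $b$,
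$$
|M(b)-M(b_0)-M^\circ(b)+M^\circ(b_0)|\lesssim N(\vartheta+e_n)\|b-b_0\|_2 .
$$

*Step 3 (sampling error).* Each factor in (2.4) is the Fourier transform of a finite measure, so $\Phi$ has the form required by Lemma S.1. The measure for $k$ is nonnegative with mass $k(0)=N$. The measure for $\tilde\varphi(\tilde q)$ has total variation $O(N)$ by Lemma S.3(ii). The sine shifts the frequency in $d$ by $\pm1$.

Using the exponential bound of Lemma S.3(ii) for the factor $\tilde\varphi(d-\tilde q)$, we obtain
$$
\begin{aligned}
\mathbb E\sup_{\mathcal B}\|\nabla\hat M-\nabla M\|_\infty
&\lesssim N^5\vartheta\int_{-NL}^{NL}e^{\pi(N-|\omega|/L)/2}\big(\varrho_ne^{\pi|\omega|/(2L)}+\varrho_n^2e^{\pi|\omega|/L}\big)d\omega\\
&\lesssim N^6\vartheta\big(\varrho_ne^{\pi N/2}+\varrho_n^2e^{\pi N}\big)\lesssim\lambda/N .
\end{aligned}
$$
The last inequality uses $\varrho_ne^{\pi N/2}=s_0^{-1/2}$. By Markov's inequality, the supremum is at most $\lambda/2$ with probability $1-O(1/N)$.

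*Step 4 (conclusion).* Work on this event, and let $J$ be the support of $b_0$. Since $\mathcal B$ is convex and contains $b_0$, the definition of $\hat b$ gives
$$
M(\hat b)-M(b_0)\le\tfrac\lambda2\|\delta\|_1+\lambda(\|\delta_J\|_1-\|\delta_{J^c}\|_1)\le2\lambda\sqrt{s_0}\|\delta\|_2-\tfrac\lambda2\|\delta\|_1. \tag{S.2}
$$
Steps 1 and 2 now yield $\|\delta\|_2\lesssim N^{11}\vartheta+N^5e_n\to0$. In particular, $|\hat b_A|\ge1/(2K)$ for large $n$. The theorem follows from the identity
$$
\hat b_A(\hat\theta-\theta_0)=\hat v-v-\delta_X-\theta_0\delta_A. \tag{S.3}
$$
∎

### S.2 Proof of Theorem 2

We construct two laws in $\mathcal P_n$ that cannot be distinguished. Fix $t_0\in(0,\min\{1,L\})$ and $y_0\in(0,\pi/2)$ such that $L'=L+2t_0$ satisfies $\operatorname{gd}(L')/(2y_0)<a$. Put $N=(\log m_n)/(2y_0)$, and take $\delta$ and $h$ from Lemma S.4. For large $n$,
$$
2m_n^{-a}<\delta=N^{-7}m_n^{-\operatorname{gd}(L')/(2y_0)}\le t_0 .
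$$
Let $f_0$ be the standard normal density. Put $c_0=1$, $c_1=1+\int h$ and $f_1=(f_0+h)/c_1$.

*Step 1 (the two laws).* Let $Q$ be uniform on $[-1,1]$, and let $D\in\{0,1\}$ satisfy $\mathbb P(D=1\mid Q)=1/2+Q/4$. Let $G$ have independent Rademacher entries, independent of everything else.

Under $P_j$, $j\in\{0,1\}$, set $\gamma_0=-4L$ and $\theta_0=(4L+j\delta,0,\dots,0)^\intercal$. Let $\eta'=\eta+2L$ have density $f_j$. Then $\tau_0=L$ and
$$
A=j\delta D+LQ+\eta'.
$$
With $\rho=4m_n/n$, define the selection probability
$$
\pi_n=c_j\rho\,\big\{1[D=0]+t_0^{-1}1[D=1,\ |A|\le t_0]\big\}.
$$
It is a function of $(X,C)$, and it is at most one for large $n$. Generate tail outcomes from (1.1), and put $Y=w_n$ otherwise.

*Step 2 (membership in $\mathcal P_n$).* The constants in this step depend only on $L$. Assumption 4(a) holds because $g(q\mid x)\ge1/4$ on $[-1,1]$. Take $\mu=0$. Then
$$
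b_0=(1/L,-j\delta/L,0,\dots,0)^\intercal,\qquad \xi=-\eta'/L,\qquad U=(A-j\delta D)/L .
$$
By Lemma S.4(ii), $f_1/f_0\to1$ and $(\log f_1)''\to-1$ uniformly. Assumption 3(i) and (ii) follow.

The events $\{Y>w_n,D=0\}$ and $\{Y>w_n,D=1\}$ both have probability of order $\rho$. The first has probability $c_j\rho/2\ge m_n/n$. On the second, $|U|\le2$. Conditionally on the first, $U=Q+\eta'/L$ has a bounded sixth moment and a density bounded below on $[-3,3]$. Also $\lambda_{\max}(\operatorname{Var}_SX)\le1$.

Restrict the expectation in Assumption 3(iii) to pairs with $D_1=1$ and $D_2=0$. It is then at least a constant times
$$
\int_{-r}^r\{(a_Ux+a_D)^2+2\|a_G\|_2^2\}\,dx\ge\tfrac23r^3(a_U^2+a_D^2+\|a_G\|_2^2).
$$
Thus $P_0,P_1\in\mathcal P_n$ for large $n$.

*Step 3 (indistinguishability).* The law of $(X,Q)$ is the same under $P_0$ and $P_1$. If $|x|\le t_0$ and $|q|\le1$, then $|x-\delta-Lq|\le L'$. Lemma S.4(i) therefore gives
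$$
c_1f_1(x-\delta-Lq)=f_0(x-Lq).
$$
Hence the two laws of $O$ coincide given $D=1$.

Given $D=0$ and $Q=q$, the variable $Z$ has sub-density $\rho\{(f_0+jh)*f_\varepsilon\}(z-Lq)$ on the tail event. With $\|\cdot\|_*$ as in Lemma S.4, the Cauchy–Schwarz inequality gives $|\int h|\le\|h\|_*$. For one observation and $\rho\le1/2$, it follows that
$$
\chi^2(P_1,P_0)=\frac12\Big\{\rho\|h\|_*^2+\frac{\rho^2(\int h)^2}{1-\rho}\Big\}\le\rho\|h\|_*^2=o(\rho/m_n)=o(1/n).
$$
The total variation distance between the two sample laws therefore tends to zero.

The events $\{|\check\theta-4L-j\delta|<m_n^{-a}\}$, $j=0,1$, are disjoint. Their probabilities under the respective laws thus sum to at most $1+o(1)$, which proves the claim. Both laws share $\gamma_0$ and the law of $(X,Q)$. ∎

### S.3 Proof of Theorem 3

Write $\delta=\hat b-b_0$ and take $\Phi^\circ=\Phi$. Step 1 proves part (i). Steps 2 to 5 prove part (ii), and their bounds hold with probability approaching one.

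*Step 1 (rates).* We have
$$
g_0(q_1)g_0(q_2)\Phi=e^{-\bar q^2}\psi(\tilde q)\psi(d-\tilde q)(d-2\tilde q),\qquad\psi(x)=e^{-2x^2}.
$$
Lemma S.2 therefore applies with $r=1/4$. As in Section S.1, replacing $M^\circ$ by $M$ changes the excess loss by $O(e_n\|\delta\|_2)$.

The kernel is a polynomial times a nondegenerate Gaussian in $(\tilde q,d)$, and so is its Fourier transform. Lemma S.1 gives
$$
\mathbb E\sup_{\mathcal B}\|\nabla^l\hat M-\nabla^lM\|_\infty\lesssim\varrho_n=\lambda/t_n,\qquad l=1,2, \tag{S.4}
$$
and the same holds for $\hat M_1$. Thus (S.2) holds with probability $1-O(1/t_n)$, and
$$
\|\delta\|_2^2+\lambda\|\delta\|_1\lesssim(\sqrt{s_0}\lambda+e_n)\|\delta\|_2 .
$$
Together with (S.3), this proves (i). Under the conditions of (ii), it gives
$$
\|\delta\|_2=o(n_0^{-1/4}),\qquad\lambda\|\delta\|_1=o(n_0^{-1/2}). \tag{S.5}
$$

*Step 2 (smoothness).* For $b$ between $b_0$ and $\hat b$, we have $|b_A|\ge1/(2K)$. Hence $\|R_{12}\|_\infty\lesssim1+|b^\intercal R_{12}|$, and likewise with $Z$ in place of $A$. The kernel and its first two derivatives in $d$ have Gaussian decay in $\operatorname{Re}d$, uniformly in $(q_1,q_2)$ and $|\operatorname{Im}d|\le\pi/L$. With (S.1), this gives
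$$
\|\nabla\ell_b\|_\infty\lesssim1,\qquad|\nabla^3M(b)[x,y,z]|\lesssim\|x\|_1\|y\|_2\|z\|_2. \tag{S.6}
$$
Lemma S.2 implies $\nabla M^\circ(b_0)=0$ and $\lambda_{\min}(\Sigma)\gtrsim1$, while (S.1) implies $\lambda_{\max}(\Sigma)\lesssim1$. Replacing $W$ by $\hat W$ and using (S.6), we obtain
$$
\|\nabla M(b_0)\|_\infty\lesssim e_n,\qquad\|\{\nabla^2M(\hat b)-\Sigma\}x\|_2\lesssim(\|\delta\|_2+e_n)\|x\|_1. \tag{S.7}
$$

*Step 3 (projection direction).* The vector $u^*=\Sigma^{-1}\hat c$ has bounded $\ell_1$ norm. By (S.4), (S.5) and (S.7), it satisfies (2.6) with $z=\{\nabla^2M(\hat b)-\Sigma\}u^*$. Hence $\|\hat u\|_1\lesssim1$. By (2.6) and (S.4),
$$
\nabla^2M(\hat b)\hat u=\hat c+z+z',\qquad\|z\|_2\le n_0^{-1/4},\qquad\|z'\|_\infty\lesssim\lambda. \tag{S.8}
$$
It follows that $\|\Sigma\hat u-\hat c\|_\infty\to0$. Since $|\hat c_j|\ge L$, we get $\|\hat u\|_2\gtrsim1$, and then $\hat u^\intercal\nabla^2M(\hat b)\hat u\gtrsim1$.

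*Step 4 (remainders).* By (S.3) and (S.5), $\hat\theta_j-\theta_{0j}=-\hat c^\intercal\delta+o(n_0^{-1/2})$. A Taylor expansion and (S.5)–(S.8) give
$$
\hat u^\intercal\nabla M(\hat b)=\hat u^\intercal\nabla^2M(\hat b)\delta+O(e_n+\|\delta\|_2^2)=\hat c^\intercal\delta+o(n_0^{-1/2}).
$$
Therefore
$$
\tilde\theta_j-\theta_{0j}=\hat u^\intercal\{\nabla\hat M_2(\hat b)-\nabla M(\hat b)\}+o_p(n_0^{-1/2}). \tag{S.9}
$$

*Step 5 (leading term).* Condition on the first two blocks. The leading term in (S.9) is a centered two-sample U-statistic with the bounded kernel $F=\hat u^\intercal\nabla\ell_{\hat b}$. This kernel is symmetric because $\Phi(q_2,q_1,-d)=-\Phi(q_1,q_2,d)$. Let $F_1(O_1)=\mathbb E_S[F\mid O_1]$ and $\sigma^2=\operatorname{Var}_SF_1$.

We claim that $\sigma\gtrsim1$. The Gumbel location score is $1-e^{-\varepsilon}$, which has mean zero and variance one. Differentiating the identity in Lemma S.1(i) with respect to $b$ and then $A_1$ gives
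$$
\mathbb E_S[F\,(1-e^{-\varepsilon_1})\mid Q_1,Q_2,R_1,R_2]=\hat W_1\hat W_2\{\hat b_A(\partial_d\Phi)\,\hat u^\intercal R_{12}+\hat u_A\Phi\},
$$
where $\Phi$ is evaluated at $(Q_1,Q_2,\hat b^\intercal R_{12})$. The right side changes sign when the two observations are exchanged. Consequently,
$$
\mathbb E_S\big[F_1\,(1-e^{-\varepsilon_1})\,\hat u^\intercal(R_1-\mathbb E_SR)\big]=\tfrac12\big\{\hat b_A\hat u^\intercal\nabla^2M(\hat b)\hat u+\hat u_A\hat u^\intercal\nabla M(\hat b)\big\}.
$$
By Steps 3 and 4, this is bounded away from zero in absolute value. The variable multiplying $F_1$ is centered and has bounded variance. The Cauchy–Schwarz inequality proves the claim.

By the Hoeffding decomposition, the leading term equals $n_1^{-1}\sum(F_1(O_i)-\mathbb E_SF_1)+O_p(n_1^{-1})$, where the sum runs over the last two blocks. The summands are bounded and i.i.d., so the Lindeberg theorem applies with variance $2\sigma^2/n_1$. Each average used in $\hat\sigma^2$ is within $O(n_1^{-1/2})$ of $F_1(O_i)$ in $L^2$, so $\hat\sigma/\sigma\to1$ in probability. Slutsky's theorem completes the proof. ∎

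### S.4 Auxiliary Lemmas and Their Proofs

Lemmas S.1 and S.2 are used for Theorems 1 and 3. Lemma S.3 describes the window in Theorem 1. Lemma S.4 constructs the perturbation in Theorem 2 from the same function $H_a$.

**Lemma S.1 (Noise correction and concentration).** *Suppose that Assumptions 1–3 hold and that*
$$
\Phi(q_1,q_2,d)=\int e^{\mathrm i(\alpha_1q_1+\alpha_2q_2+\omega d)}\,d\nu(\alpha_1,\alpha_2,\omega)
$$
*for a complex measure $\nu$ with $\int(1+|\omega|)^5e^{\pi|\omega|/L}d|\nu|<\infty$.*

*(i) For $b\in\mathcal B$, $\ \mathbb E_S[\ell_b\mid Q_1,Q_2,R_1,R_2]=\hat W_1\hat W_2\Lambda(Q_1,Q_2,b^\intercal R_{12})$.*

*(ii) For $l=1,2$,*
$$
\mathbb E\sup_{\mathcal B}\|\nabla^l\hat M-\nabla^lM\|_\infty\lesssim\int(1+|\omega|)^{2l+1}\big(\varrho_ne^{\pi|\omega|/(2L)}+\varrho_n^2e^{\pi|\omega|/L}\big)\,d|\nu| .
$$

*Proof. Step 1 (factorization).* Let $\tilde R=(Z,X^\intercal)^\intercal$ and
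$$
F_{\alpha,\omega,b}(O)=\hat W\exp(\mathrm i\alpha Q+\mathrm i\omega b^\intercal\tilde R)\big/\Gamma(1-\mathrm i\omega b_A).
$$
The reflection formula gives, for real $t$,
$$
\frac1{2\pi}\int_{-\pi}^\pi e^{-ty}dy=\frac{\sinh\pi t}{\pi t}=\frac1{\Gamma(1-\mathrm it)\Gamma(1+\mathrm it)} .
$$
In particular, $|\Gamma(1-\mathrm it)|^{-1}\le e^{\pi|t|/2}$. It also follows that
$$
\ell_b=\int\frac{F_{\alpha_1,\omega,b}(O_1)F_{\alpha_2,-\omega,b}(O_2)-\hat W_1\hat W_2e^{\mathrm i(\alpha_1Q_1+\alpha_2Q_2)}}{\mathrm i\omega}\,d\nu, \tag{S.10}
$$
with the integrand defined by continuity at $\omega=0$. Since $\mathbb Ee^{\mathrm it\varepsilon}=\Gamma(1-\mathrm it)$, we have $\mathbb E_S[F_{\alpha,\omega,b}\mid Q,R]=\hat W\exp(\mathrm i\alpha Q+\mathrm i\omega b^\intercal R)$. This proves (i).

*Step 2 (one block).* Only differences of $Z$ and of $A$ enter the statement. After adding $\tau_0\mu$ to both, we may assume $\mathbb E_S(A^6+Z^6)\lesssim1$. Let $h$ range over $\hat W$ times products of at most two coordinates of $\tilde R$. Let $\mathbb P_m$ be the empirical mean over a block of size $m\asymp n_0$. We claim that
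$$
\mathbb E\max_h\sup_{b\in\mathcal B}\big|(\mathbb P_m-\mathbb E_S)\,h\,e^{\mathrm i\alpha Q+\mathrm i\omega b^\intercal\tilde R}\big|^2\lesssim(1+|\omega|)^2\varrho_n^2. \tag{S.11}
$$
Symmetrize with Rademacher signs $s_i$ and condition on the data. The real and imaginary parts are treated alike, so consider
$$
T_h=\sup_{b\in\mathcal B}\Big|\frac1m\sum_is_ih_i\cos(\alpha Q_i+\omega b^\intercal\tilde R_i)\Big| .
$$
The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that coordinatewise 1-Lipschitz maps vanishing at zero increase an expected absolute Rademacher supremum by at most a factor of two. Put $B^2=\mathbb P_m(1+Z^6)$. Subtracting the value at $b=0$ and applying this inequality gives
$$
\mathbb E_sT_h\lesssim\frac B{\sqrt m}+|\omega|K\,\mathbb E_s\Big\|\frac1m\sum_is_ih_i\tilde R_i\Big\|_\infty\lesssim(1+|\omega|)B\varrho_n .
$$
Changing $s_i$ changes $T_h$ by at most $2|h_i|/m$. By the bounded differences inequality, $T_h-\mathbb E_sT_h$ is sub-Gaussian with variance proxy $O(B^2/m)$. There are $O(p^2)$ choices of $h$, and $\mathbb EB^2\lesssim1$. This proves (S.11).

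*Step 3 (two blocks).* On the line $1-\mathrm it$, the series for the digamma function shows that it is $O(1+|t|)$ and that its derivative is bounded. Consider a partial derivative in $b$ of $F_{\alpha,\omega,b}$ of order $l'\le2$. It equals $\omega^{l'}/\Gamma(1-\mathrm i\omega b_A)$ times a combination of at most four functions from (S.11), with nonrandom coefficients of size $O((1+|\omega|)^{l'})$.

By Step 1, the mean of this derivative is $O(|\omega|^{l'})$. By (S.11), the largest deviation of its block average, over $b$ and over coordinates, has $L^2$ norm
$$
\lesssim|\omega|^{l'}(1+|\omega|)^{l'+1}e^{\pi|\omega|/(2L)}\varrho_n .
$$
Averaging (S.10) over pairs produces a product of two block averages. Differentiate it by the Leibniz rule, and expand each term as
$$
\hat x\hat y-xy=(\hat x-x)y+x(\hat y-y)+(\hat x-x)(\hat y-y).
$$
The Cauchy–Schwarz inequality and integration against $|\nu|$ give (ii). ∎

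**Lemma S.2 (Curvature under unknown selection).** *Suppose that Assumptions 1–4 hold and that a bounded kernel $\Phi^\circ$ satisfies*
$$
g_0(q_1)g_0(q_2)\Phi^\circ(q_1,q_2,d)=k(\bar q)\psi(\tilde q)\psi(d-\tilde q)\chi(d-2\tilde q).
$$
*Suppose that $k,\psi\ge0$, that $\int_{-1}^1k\ge1$, and that $\psi\ge1/2$ on $[-2r,2r]$ for some $r\le1/2$. Suppose also that $\chi$ is odd, that $\chi(t)\ge t/2$ on $[0,1]$, and that $(d-2\tilde q)\chi(d-2\tilde q)\ge0$ whenever $\psi(\tilde q)\psi(d-\tilde q)>0$. Then*
$$
M^\circ(b)-M^\circ(b_0)\gtrsim r^8\|b-b_0\|_2^2\qquad\text{whenever }\|b-b_0\|_1\le2K .
$$

*Proof. Step 1 (selection cancels).* By (2.1), the population density of $(Q,U)$ given $X$ is $g(q\mid X)f(q-u)$. The selection probability is a function of $R$, or equivalently of $(U,X)$. Hence the density of $Q$ given $R$ is the same in the tail as in the population, namely
$$
g(q\mid X)f(q-U)/c(R),\qquad c(R)=\int g(q\mid X)f(q-U)\,dq\le K .
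$$

*Step 2 (sign).* Fix $R_1$ and $R_2$. Put $\Delta=U_1-U_2=b_0^\intercal R_{12}$, $\bar U=(U_1+U_2)/2$ and $\zeta=(d-\Delta)/2$. Define
$$
F(y)=f(\bar q-\bar U+y)f(\bar q-\bar U-y),\qquad\Psi(d)=\mathbb E_S[W_1W_2\Phi^\circ(Q_1,Q_2,d)\mid R_1,R_2].
$$
The weights replace $g$ by $g_0$. Substituting $\tilde q=d/2+t$ turns $f(q_1-U_1)f(q_2-U_2)$ into $F(t+\zeta)$. Pairing $t$ with $-t$ gives
$$
\Psi(d)=\frac2{c(R_1)c(R_2)}\int k(\bar q)\int_0^\infty\chi(2t)\,\psi(\tfrac d2+t)\,\psi(\tfrac d2-t)\,\{F(t-\zeta)-F(t+\zeta)\}\,dt\,d\bar q .
$$
The function $F$ is even and log-concave, so it is nonincreasing in $|y|$. Thus $(d-\Delta)\Psi(d)\ge0$ for every $d$.

*Step 3 (size).* On $\mathcal E_r$, take $0\le\zeta\le r/2$, and restrict the integral to $|\bar q|\le1$ and $0\le t\le r$. Then $|d/2\pm t|\le2r$, and all arguments of $f$ lie in $[-K-2,K+2]$. For $|y|\le1$, we have $F(y)\ge\kappa^2$, and $\log F(y)+\kappa y^2$ is even and concave. Therefore
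$$
F(t-\zeta)-F(t+\zeta)\ge\kappa^2(e^{4\kappa t\zeta}-1)\ge4\kappa^3t\zeta .
$$
This gives $\Psi(d)\gtrsim r^3\zeta$, and the case $\zeta<0$ is symmetric. With $\delta=b-b_0$, Step 2 now implies
$$
M^\circ(b)-M^\circ(b_0)=\mathbb E_S\int_\Delta^{\Delta+\delta^\intercal R_{12}}\Psi(x)\,dx\gtrsim r^3\,\mathbb E_S\big[\min\{|\delta^\intercal R_{12}|,r\}^2\,1_{\mathcal E_r}\big].
$$
By (S.1), $|\delta^\intercal R_{12}|\lesssim1$ on $\mathcal E_r$. The minimum is therefore at least a constant times $r|\delta^\intercal R_{12}|$. Assumption 3(iii) and (S.1) complete the proof. ∎

**Lemma S.3 (The window).** *Let $\vartheta=e^{-N\operatorname{gd}(L)}$ and $\psi(q)=\varphi(q)1[|q|\le1-1/N]$. With constants depending only on $L$:*

*(i) $0\le\psi\le1$, and $\psi(q)\ge1/2$ for $|q|\le c/\sqrt N$, where $c>0$;*

*(ii) $|\mathcal F\varphi(\omega)|\lesssim\min\{1,\ \vartheta e^{\pi(N-|\omega|/L)/2}\}$;*

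*(iii) $\sup_{q\in\mathbb R}|\tilde\varphi(q)-\psi(q)|\lesssim\vartheta$.*

*Proof.* Write $H=H_{L_N}$. Since $\operatorname{gd}$ is 1-Lipschitz, $1/\cosh\{N\operatorname{gd}(L_N)\}\le2e^L\vartheta$.

For $|q|\le1-1/N$, the value $H(Lq)$ lies in $[0,H(0)]$, and $H(0)=\operatorname{gd}(L_N)$. Hence $0\le\psi\le1$. For $|q|\le1/4$, smoothness and evenness give $H(0)-H(Lq)\lesssim q^2$, uniformly in $N\ge2$. The inequality $\cosh(y-t)\ge e^{-t}\cosh y$, valid for $t\ge0$, then proves (i).

For real $|q|>1-1/N$, the value $H(Lq)$ is purely imaginary. The hyperbolic cosine in the numerator of $\varphi$ then has modulus at most one. Consequently, on the real line,
$$
|\varphi(q)|\le e^{-q^2},\qquad|\varphi-\psi|\lesssim\vartheta. \tag{S.12}
$$
This gives the first bound in (ii).

The two boundary values of $\arccos w$ on the cut $[1,\infty)$ differ by a sign. Hence $\cosh(N\arccos w)$ is analytic on $\mathbb C\setminus(-\infty,-1]$. If $|\operatorname{Im}z|\le\pi/2$, then $\operatorname{Re}\cosh z\ge0$, so $0\le\operatorname{Re}H(z)\le\pi/2$. Thus $\varphi$ is analytic on the closed strip $|\operatorname{Im}q|\le\pi/(2L)$, where
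$$
|\varphi(q)|\lesssim\vartheta e^{\pi N/2}e^{-(\operatorname{Re}q)^2}.
$$
Shifting the Fourier integral to the appropriate boundary line gives the second bound in (ii).

Integrating that bound over $|\omega|>NL$ gives $|\tilde\varphi-\varphi|\lesssim\vartheta$ on the real line. With (S.12), this proves (iii). ∎

**Lemma S.4 (A local shift hidden by Gumbel noise).** *Let $f_0$ be the standard normal density, and put $\|h\|_*^2=\int(h*f_\varepsilon)^2/(f_0*f_\varepsilon)$. Fix $L'>0$ and $y_0\in(0,\pi/2)$, and let $\delta=N^{-7}e^{-N\operatorname{gd}(L')}$. For large $N$ there is a real function $h$ such that:*

*(i) $f_0(x)+h(x)=f_0(x+\delta)$ for $|x|\le L'$;*

*(ii) $h/f_0$ is twice continuously differentiable, and it and its first two derivatives are uniformly $O(1/N)$;*

*(iii) $\|h\|_*=o(e^{-Ny_0})$.*

*Proof.* Constants may depend on $L'$ and $y_0$. Write $H=H_{L'}$, with the principal branch of $\arccos$.

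*Step 1 (an analytic multiplier).* For $0<\operatorname{Im}z<\pi/2$, the ratio $\cosh z/\cosh L'$ is either nonreal or in $(0,1)$. So $H$ is analytic there, and it extends continuously to the real axis from above, with $\operatorname{Re}H\ge0$. We claim that
$$
\operatorname{Re}H(x+\mathrm iy_0)\ge y_0. \tag{S.13}
$$
Write $H=\alpha+\mathrm i\beta$ and $\cos H=s+\mathrm it$ at this point. The definition of $H$ gives
$$
\frac{s^2}{\cos^2y_0}-\frac{t^2}{\sin^2y_0}=\frac1{\cosh^2L'}<1.
$$
On the other hand, $s=\cos\alpha\cosh\beta$ and $t=-\sin\alpha\sinh\beta$. If $\alpha<y_0$, the left side would exceed $\cosh^2\beta-\sinh^2\beta=1$. This proves (S.13).

On the strip $0\le\operatorname{Im}z\le y_0$, define
$$
E(z)=\frac1{\mathrm iI}\int_z^{\mathrm iy_0}(L'^2-\zeta^2)e^{-NH(\zeta)}d\zeta,\qquad I=\int_0^{y_0}(L'^2+y^2)e^{-NH(\mathrm iy)}dy .
$$
Then $E(0)=1$. The function $H(\mathrm iy)$ is real and Lipschitz, with $H(0)=\operatorname{gd}(L')$. Hence $1/I\lesssim Ne^{N\operatorname{gd}(L')}$. By (S.13),
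$$
|E(x+\mathrm iy_0)|\lesssim Ne^{N\operatorname{gd}(L')}e^{-Ny_0}(1+|x|^3). \tag{S.14}
$$

*Step 2 (the real axis).* For $|x|\le L'$, $H(x)$ is real, so $E'(x)$ is purely imaginary and $\operatorname{Re}E(x)=1$. For $|x|>L'$,
$$
(\operatorname{Re}E)'(x)=\pm I^{-1}(x^2-L'^2)\sin\{N\beta(x)\},\qquad\beta(x)=\operatorname{arccosh}\frac{\cosh x}{\cosh L'} .
$$
The function $(x^2-L'^2)\beta'(x)$ tends to zero at $\pm L'$ and is $O(1+x^2)$. Thus $\operatorname{Re}E$ is twice continuously differentiable. It and its first two derivatives are $O(N^2e^{N\operatorname{gd}(L')}(1+|x|^3))$.

Define
$$
F(z)=\{f_0(z+\delta)-f_0(z)\}E(z)=f_0(z)\big(e^{-\delta z-\delta^2/2}-1\big)E(z).
$$
Put $h^\circ(x)=\operatorname{Re}F(x)$ and $h(x)=h^\circ(x)\chi(x/N)$. Here $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Part (i) holds once $N\ge L'$.

For $|x|\le2N$, the factor $e^{-\delta x-\delta^2/2}-1$ and its first two derivatives are $O(\delta N)$. So $h/f_0$ and its first two derivatives are $O(\delta N^6e^{N\operatorname{gd}(L')})=O(1/N)$. This proves (ii).

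*Step 3 (convolution).* The Cauchy–Schwarz inequality gives $\|u\|_*^2\le\int u^2/f_0$ for any real function $u$. Since $|h^\circ(x)|\lesssim f_0(x)e^{3|x|}$,
$$
\|h-h^\circ\|_*^2\lesssim\int_{|x|>N}f_0(x)e^{6|x|}dx\lesssim e^{-N^2/3}.
$$
It remains to bound $\|h^\circ\|_*$. The function $f_\varepsilon$ is entire, and $|f_\varepsilon(x-\mathrm iy)|=\exp(-x-e^{-x}\cos y)$ is bounded for $0\le y\le y_0$. At $y=y_0$ it equals $f_\varepsilon(x+x_0)/\cos y_0$, where $x_0=-\log\cos y_0$.

The function $F$ has Gaussian decay on the strip, so we may shift the contour:
$$
(h^\circ*f_\varepsilon)(t)=\operatorname{Re}\int F(x+\mathrm iy_0)f_\varepsilon(t-x-\mathrm iy_0)\,dx .
$$
By (S.14), $|F(x+\mathrm iy_0)|\lesssim N^{-6}e^{-Ny_0}f_0(x)e^{3|x|}$. Hence
$$
|h^\circ*f_\varepsilon|\lesssim N^{-6}e^{-Ny_0}\,(u*f_\varepsilon),\qquad u(x)=f_0(x+x_0)e^{3|x+x_0|}.
$$
Since $\int u^2/f_0<\infty$, we conclude that $\|h^\circ\|_*\lesssim N^{-6}e^{-Ny_0}$. This proves (iii). ∎
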